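# On the exactness of 2-D system certificates for convolutional layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gramlich et al. bound the Lipschitz constant of a convolutional layer by a dissipativity LMI for a 2-D system. They observed that, for random kernels, a redundant realization seems to make this bound exact. We determine how far this observation holds for a single layer. It fails in general: we give a single-channel $3\times3$ integer kernel for which the bound is strictly conservative. It holds for most large kernels: for fixed numbers of channels and a $k\times k$ kernel with independent standard normal entries, the bound equals the Lipschitz constant with probability at least $1-k^{-\alpha}$ once $k$ is large. The polynomial form of this rate cannot be improved, since the bound is off by a constant factor with probability at least $k^{-A}$. The exponents $\alpha,A>0$ are absolute constants.

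## I. Introduction

A bound on the Lipschitz constant is one of the few robustness guarantees for a Neural Network that covers every input. Robust control provides such bounds through linear matrix inequalities (LMIs) [2]. For convolutional Neural Networks, Gramlich, Pauli, Scherer, Allgöwer and Ebenbauer [1] made these LMIs independent of the image size by realizing each layer as a Roesser system [3]. Their approach has led to explicit compact realizations [4], to estimates for general architectures [5] and to parameterizations of Lipschitz-bounded networks [6].

The resulting bound depends on the realization. Example 2 of [1] compares several realizations on single-channel $3\times3$ kernels with independent standard normal entries. One of them stores all pixels under the kernel and is therefore highly redundant. It seemed to return the true Lipschitz constant, and the authors left this as a question for future research. The answer decides whether more states can still improve the estimate for a single layer.

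The question is one about sums of squares of the lowest possible degree, a relaxation that is also used in filter design [7]. Nonnegative bivariate trigonometric polynomials need not be such sums [8]. This does not settle the single-channel case, where the polynomial must have the form $\gamma^2-|G|^2$ for one real kernel. Strictly positive polynomials become sums of squares when the degree is raised [9], and convergence rates in the degree are known [10], [11]. Generic problems are solved exactly at some finite degree [12], and average-case degree bounds on the sphere are studied in [13]. To our knowledge, none of these results gives exactness at the lowest degree for random kernels.

In Section II, we translate the LMI of [1] into a sum-of-squares condition. In Section III, we show how to turn an approximate certificate into an exact one. In Section IV, we prove that the LMI is exact with high probability for large Gaussian kernels with fixed numbers of channels (Theorem 1). Section V gives the limits of this statement: a counterexample in the setting of the experiment in [1] (Theorem 2), and a polynomial lower bound on the probability of failure (Theorem 3).

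Several ideas are borrowed. Lemma 1 is a time-domain version of Kummert's synthesis argument [14], [15]. Interpolation at separated peaks is familiar from super-resolution [16], and localization around rare large Fourier coefficients from random Toeplitz matrices [17]. The counterexample is verified by the Newton polygon argument used for Motzkin's polynomial [18].

## II. Convolutional layers and their redundant realization

We use the realization from Example 1 of [1] and write $i=(i_1,i_2)$ for a pixel.

> **Convolutional layer.** Let $k=r+1$. A kernel $K(j)\in\mathbb R^{c_2\times c_1}$, $j\in\{0,\dots,r\}^2$, defines $y(i)=\sum_jK(j)u(i-j)$. We omit the bias, which does not affect the Lipschitz constant. The *patch* at $i$ consists of all $u(i-j)$ in this sum. The state $x_1(i)$ collects those with $j_1\ge1$, and the state $x_2(i)$ those with $j_2\ge1$.

Let $\gamma(K)$ be the infimum of all $\gamma\ge0$ for which there are positive semidefinite quadratic forms $V_1,V_2$ with

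$$V_1(x_1(i_1+1,i_2))+V_2(x_2(i_1,i_2+1))\le V_1(x_1(i))+V_2(x_2(i))+\gamma^2|u(i)|^2-|y(i)|^2\tag{1}$$

for every patch. This is the dissipativity LMI restricted to reachable states, i.e., method (M2) of [1]. The Lipschitz constant over images of all sizes is

$$\operatorname{Lip}(K)=\|G_K\|_\infty,\qquad G_K(\theta)=\sum_jK(j)\,e^{-\mathrm i(j-(r/2,r/2))\cdot\theta},$$

where $\|\cdot\|_\infty$ is the maximum of the spectral norm over $\theta$. We address two problems.

**Problem 1.** Decide whether $\gamma(K)=\operatorname{Lip}(K)$ holds for every kernel.

**Problem 2.** Determine how likely this equality is for a kernel with independent standard normal entries.

Let $\mathcal P_m$ be the complex span of the functions $e^{\mathrm ij\cdot\theta}$ with $j_1,j_2\in\{-\frac{m-1}2,\dots,\frac{m-1}2\}$. This space is closed under conjugation, and $\mathcal P_m\mathcal P_d\subseteq\mathcal P_{m+d-1}$. For even $m$, its elements are $2\pi$-periodic only up to sign, so we fix representatives in $\mathbb R^2$ for points of the torus. Distances on the torus are measured in the maximum norm.

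A *polynomial of size $m$* is a matrix with entries in $\mathcal P_m$. We write

$$F\preceq_mF'\quad\text{if}\quad F'-F=Q^*Q\ \text{ for a polynomial $Q$ of size $m$,}$$

where $Q$ may have any number of rows. Numbers stand for multiples of the identity. The cone $\{F\succeq_m0\}$ is closed, since the mean of $\operatorname{tr}F$ bounds the positive semidefinite Gram matrix of the coefficients of $Q$.

**Lemma 1 (Dissipativity and sums of squares).** *Inequality (1) is feasible if and only if $G_K^*G_K\preceq_k\gamma^2$.*

*Proof.* Suppose that (1) holds. Factor its positive semidefinite slack and evaluate it on the complex input $u(i)=e^{\mathrm ii\cdot\theta}u_0$. The storage terms cancel, which gives $G_K^*G_K\preceq_k\gamma^2$.

Conversely, let $\gamma^2-G_K^*G_K=Q^*Q$. Stack $K$ with the real and imaginary parts of the coefficients of $Q$. This gives a real $k\times k$ kernel $\Phi$ such that $w=\Phi*u$ satisfies $\|w\|=\gamma\|u\|$ for all finitely supported $u$ on $\mathbb Z^2$. Moreover, $|w(i)|\ge|y(i)|$.

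Let $u^{<t}$ be the restriction of $u$ to $i_1<t$. Then $v(t,s)=\sum_{i_1\ge t}|(\Phi*u^{<t})(i_1,s)|^2$ is a quadratic form in $x_1(t,s)$. Subtracting the energy balances of $u^{<0}$ and $u^{<1}$ yields

$$\sum_s\big(\gamma^2|u(0,s)|^2-|w(0,s)|^2+v(0,s)-v(1,s)\big)=0.\tag{2}$$

Let $\Psi(t,s)$ be the infimum of $\sum_{s'\ge s}v(t,s')$ over all finitely supported changes of $u$ on $i_2\ge s$. It is a quadratic form in the pixels with $t-r\le i_1<t$ and $s-r\le i_2<s$. Hence

$$V_1(x_1(t,s))=v(t,s)+\Psi(t,s+1)-\Psi(t,s)$$

defines a quadratic form, which is nonnegative by the definition of $\Psi$. Put

$$D(s)=\gamma^2|u(0,s)|^2-|w(0,s)|^2+V_1(x_1(0,s))-V_1(x_1(1,s)).$$

By (2), we have $\sum_{s'<s}D(s')=-\sum_{s'\ge s}D(s')$. The left side does not depend on pixels with $i_2\ge s$, and the right side does not depend on pixels with $i_2<s-r$. The common value is thus a quadratic form $V_2(x_2(0,s))$. Its increment is $D(s)$, which gives (1). Finally,

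$$\begin{aligned}V_2(x_2(0,s))={}&\sum_{s'\ge s}\big(|w(0,s')|^2-\gamma^2|u(0,s')|^2\big)\\&+\Big[\sum_{s'\ge s}v(1,s')-\Psi(1,s)\Big]-\Big[\sum_{s'\ge s}v(0,s')-\Psi(0,s)\Big].\end{aligned}$$

We may choose $u(0,s')=0$ for $s'\ge s$, and choose the other pixels with $i_2\ge s$ so that the last bracket is arbitrarily small. The first bracket is nonnegative, so $V_2\ge0$. ∎

Consequently, $\gamma(K)\ge\operatorname{Lip}(K)$, with equality if and only if $G_K^*G_K\preceq_k\|G_K\|_\infty^2$.

## III. Sum-of-squares certificates for 2-D systems

An exact certificate has no slack at the frequencies where the gain is attained. We therefore need error bounds that vanish at these frequencies. In this section, $m\ge100$, we abbreviate $\preceq_m$ by $\preceq$, and $C$ denotes absolute constants. We also write $\operatorname{He}X=X+X^*$.

Polynomials of size $m$ carry the Hilbert norm $\|Q\|_2^2=m^2\operatorname{mean}_\theta\|Q(\theta)\|_F^2$. Define

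$$s_m(t)=\frac{\sin(mt/2)}{m\sin(t/2)},\qquad S^m_\phi(\theta)=s_m(\theta_1-\phi_1)\,s_m(\theta_2-\phi_2).$$

We drop the superscript when the size is clear. The function $S_\phi$ is the reproducing kernel of $\mathcal P_m$ and has norm one, so $\|Q(\theta)\|_F\le\|Q\|_2$. The $S_\nu$ with $\nu\in\frac{2\pi}m\{0,\dots,m-1\}^2$ form an orthonormal basis. We use the standard estimates

$$|s_m(t)|\le\frac{\pi}{m|t|}\quad(|t|\le\pi),\qquad\|Q(\theta)-Q(\theta')\|\le m\|Q\|_\infty|\theta-\theta'|,\tag{3}$$

the second of which is Bernstein's inequality.

**Definition 1 (Anchors).** A set of $n\ge0$ *anchors* consists of points $\theta^a$ and unit vectors $v_a\in\mathbb C^{c_1}$, where any two of the points differ by at least $100n/m$ in *both* coordinates. Let $\mathcal I$ be the space of rows $q$ of size $m$ with $q(\theta^a)v_a=0$ for all $a$. We set $W=E^*E$, where the rows of $E$ form an orthonormal basis of $\mathcal I$.

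For $n=0$, we have $W=I$. In general, $I-W$ is obtained in the same way from $\mathcal I^\perp=\operatorname{span}\{S_{\theta^a}v_a^*\}$. If the rows $q_l$ of $Q$ lie in $\mathcal I$, then $Q=TE$ for a constant matrix $T$. Therefore,

$$\sum_l|\langle q_l,p\rangle|^2\le\lambda\|p\|_2^2\ \text{ for all rows }p\quad\Longrightarrow\quad Q^*Q\preceq\lambda W.\tag{4}$$

We also need interpolating functions. Let $p=\lfloor m/10\rfloor$ and choose $p'\in\{p,p+1\}$ with $p+p'-1\equiv m\pmod 2$. By (3), the matrix $\Gamma=(s_p(\theta_1^a-\theta_1^b))$ has unit diagonal and off-diagonal entries of modulus at most $1/(2n)$. Thus $\Gamma^{-1}$ has absolute row sums at most 2. The real functions

$$g_a(t)=s_{p'}(t-\theta^a_1)\sum_b(\Gamma^{-1})_{ab}\,s_p(t-\theta_1^b)$$

have frequencies in $[-m/10,m/10]$ and satisfy

$$g_a(\theta_1^b)=\delta_{ab},\qquad|g_a|\le2,\qquad m\,|e^{\mathrm i(t-\theta_1^a)}-1|\,|g_a(t)|\le C.\tag{5}$$

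Define $h_a$ likewise for the second coordinate, and let $L_a(\theta)=g_a(\theta_1)h_a(\theta_2)\in\mathcal P_m$. Both $L_a$ and its gradient vanish at all other anchors. For any $Q$, the rows of

$$\tilde Q=Q-\sum_aL_a\,Q(\theta^a)v_av_a^*$$

lie in $\mathcal I$, and $\|\tilde Q\|_\infty\le(4n+1)\|Q\|_\infty$.

**Lemma 2 (Bounded squares).** *If the rows of $Q$ lie in $\mathcal I$, then $Q^*Q\preceq C(n+1)^2\|Q\|_\infty^2W$.*

*Proof.* Let $\rho_+$ be 0 below $-m/4$, 1 above $m/4$, and linear in between. Let $\rho_-=1-\rho_+$. On $[-m/2,m/2]$, each agrees with a dilate of a fixed trapezoid. As Fourier multipliers, they therefore increase the supremum norm by at most a constant factor.

Applying them in both coordinates splits $Q$ into four polynomials $Q_\sigma$ with $\|Q_\sigma\|_\infty\le C\|Q\|_\infty$. Since $Q=\tilde Q=\sum_\sigma\tilde Q_\sigma$, we have $Q^*Q\preceq4\sum_\sigma\tilde Q_\sigma^*\tilde Q_\sigma$.

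For each $\sigma$, there is a square $J$ of $\lfloor m/4\rfloor^2$ integer shifts $t$ for which $e^{\mathrm it\cdot\theta}\tilde Q_\sigma$ still has size $m$. Stacking the polynomials $|J|^{-1/2}e^{\mathrm it\cdot\theta}\tilde Q_\sigma$ gives another factor of $\tilde Q_\sigma^*\tilde Q_\sigma$ with rows in $\mathcal I$. For this factor, Bessel's inequality bounds the sum in (4) by

$$\frac{m^4}{|J|}\operatorname{mean}|\tilde Q_\sigma p^*|^2\le\frac{m^2}{|J|}\|\tilde Q_\sigma\|_\infty^2\|p\|_2^2 .$$

The claim follows from (4). ∎

**Corollary 1.** *Let $X,Y$ be polynomials of size $m$ and of the same shape. Then*

$$X^*X\preceq Y^*Y+C\|X-Y\|_\infty(\|X\|_\infty+\|Y\|_\infty).\tag{6}$$

*If their rows lie in $\mathcal I$, then also*

$$\pm\operatorname{He}(X^*Y)\preceq C(n+1)^2\|X\|_\infty\|Y\|_\infty W.\tag{7}$$

*Proof.* For $t>0$, we have $X^*X\preceq Y^*Y+tY^*Y+(1+t^{-1})(X-Y)^*(X-Y)$ and $\pm\operatorname{He}(X^*Y)\preceq tX^*X+t^{-1}Y^*Y$. Apply Lemma 2, without anchors in the first case, and optimize $t$. ∎

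The next lemma replaces a constant error by one that vanishes at the anchors. Its constant does not grow with $m$.

**Lemma 3 (Anchoring).** *Let $n\ge1$ and $\varepsilon>0$. Suppose that $F+\varepsilon\succeq0$, that $\|F+\varepsilon\|_\infty\le R$, and that*

$$F(\theta^a)v_a=0,\qquad\nabla(v_a^*Fv_a)(\theta^a)=0\qquad\text{for all }a.\tag{8}$$

*Then $F\succeq-Cn^5\sqrt{\varepsilon R}\;W$.*

*Proof.* Write $F+\varepsilon=Q^*Q$ and $\varepsilon(I-W)=P^*P$. Both $Q(\theta^a)v_a$ and $P(\theta^a)v_a$ have norm $\sqrt\varepsilon$. In particular, $\varepsilon\le R$.

Insert $Q=\tilde Q+\sum_aL_aQ(\theta^a)v_av_a^*$, do the same for $P$, and subtract. The terms containing $L_a^2$ cancel, and we obtain

$$F+\varepsilon W=\tilde Q^*\tilde Q-\tilde P^*\tilde P+\sum_aL_a\operatorname{He}(v_aU_a)+\sum_{a\ne b}L_aL_b\operatorname{He}D_{ab}\tag{9}$$

with rows $U_a\in\mathcal I$ and constant matrices $D_{ab}$. By moving $\sum_{b\ne a}L_bU_a(\theta^b)$ from $U_a$ into the last sum, we arrange that $U_a(\theta^b)=0$ for $b\ne a$. After this step,

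$$\|U_a\|_\infty\le Cn^2\sqrt{\varepsilon R},\qquad\|D_{ab}\|\le Cn\sqrt{\varepsilon R}.$$

Evaluating (9) at $\theta^a$ and multiplying from the left by $v_a^*$ shows that $U_a(\theta^a)=0$. Subtracting $\mathrm i\operatorname{Im}(U_av_a)v_a^*$ from $U_a$ preserves (9) and these zeros, so we may assume that $U_av_a$ is real. The second condition in (8) then gives $\nabla(U_av_a)(\theta^a)=0$.

We now bound the terms of (9) from below. The first is a square. Lemma 2 gives $\tilde P^*\tilde P\preceq Cn^4\varepsilon W$. For $a\ne b$, we regroup

$$L_aL_b=\big(g_a(\theta_1)h_b(\theta_2)\big)\big(g_b(\theta_1)h_a(\theta_2)\big).$$

Both factors vanish at all anchors. By (7), the last sum in (9) is $\succeq-Cn^5\sqrt{\varepsilon R}\,W$.

For the remaining terms, split $U_a=U'+U''$ with $U''(\theta)=g_a(\theta_1)U_a(\theta_1^a,\theta_2)$. Both parts vanish at all anchors. Moreover, $U'$ vanishes on the line $\theta_1=\theta_1^a$, so we can move one zero from $U'$ to $L_a$:

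$$L_av_aU'=X^*Y,\qquad X=m(e^{-\mathrm i(\theta_1-\theta_1^a)}-1)L_av_a^*,\qquad Y=\frac{U'}{m(e^{\mathrm i(\theta_1-\theta_1^a)}-1)}.$$

Both rows have size $m$. They lie in $\mathcal I$, because $\partial_1(U'v_a)(\theta^a)=\partial_1(U_av_a)(\theta^a)=0$. By (5) and (3), we have $\|X\|_\infty\le C$ and $\|Y\|_\infty\le C\|U_a\|_\infty$.

The row $U''$ vanishes on the line $\theta_2=\theta_2^a$ and satisfies $\partial_2(U''v_a)(\theta^a)=0$. It is treated in the same way in the second coordinate. Applying (7) and summing over $a$ completes the proof. ∎

We will apply this lemma to polynomials whose energy $\|Q\|_2^2$ is small. The following bound shows that a certificate can only come close to the energy if $Q$ has a dominant peak.

**Lemma 4 (Energy bound).** *Every polynomial of size $m$ satisfies*

$$Q^*Q\preceq\tfrac12\big(\|Q\|_2^2+\max_\theta\|Q(\theta)\|_F^2\big).$$

*Proof.* Let $e_\nu(t)=s_m(t-\nu)$ for $\nu\in\frac{2\pi}m\{0,\dots,m-1\}$. Then $\sum_\nu e_\nu^2=1$ and $Q=\sum_\nu Q(\theta_1,\nu)e_\nu(\theta_2)$. For a row $q$ of $Q$ and a vector $\xi$, apply Lagrange's identity to the arrays $(q_l(\theta_1,\nu))_{l,\nu}$ and $(e_\nu(\theta_2)\xi_l)_{l,\nu}$. Summing over the rows gives

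$$Q^*Q\preceq f_1(\theta_1):=\sum_\nu\|Q(\theta_1,\nu)\|_F^2.$$

By the scalar Fejér–Riesz theorem, $f_1\preceq\max f_1$. Likewise, $Q^*Q\preceq\max f_2$ for the analogous function of $\theta_2$.

The values $f_1(\phi_1)$ and $f_2(\phi_2)$ are the squared norms of the orthogonal projections of $Q$ onto the multiples of $s_m(\theta_1-\phi_1)$ and of $s_m(\theta_2-\phi_2)$. These projections commute, and their product maps $Q$ to $Q(\phi)S_\phi$. Hence $f_1(\phi_1)+f_2(\phi_2)\le\|Q\|_2^2+\|Q(\phi)\|_F^2$. Averaging the two bounds proves the claim. ∎

**Lemma 5 (Local certificates).** *There is an absolute constant $\tau\in(0,1/10)$ with the following property. Let $H=H'+H''$, where $H',H''$ have size $m$, $\|H'\|_2^2\le\Lambda$ and $\|H''\|_\infty^2\le\tau^8\Lambda$. Let $M_H=\|H\|_\infty^2=|H(\phi)v|^2$ with $|v|=1$.*

*(a) If $M_H\le(1-\tau)\Lambda$, then $H^*H\preceq(1-\tau^3/4)\Lambda$.*

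*(b) Otherwise, $H^*H\preceq\Lambda/2+(M_H-\Lambda/2)\,S_\phi^2\,vv^*$.*

*Proof.* We normalize $\Lambda=1$ and take $\tau$ sufficiently small.

(a) If $\max\|H'\|_F^2\le1-\tau^3$, then Lemma 4 and (6) give $H^*H\preceq1-\tau^3/2+C\tau^4$. Otherwise, some $\psi$ satisfies

$$\|H'-H'(\psi)S_\psi\|_2^2=\|H'\|_2^2-\|H'(\psi)\|_F^2<\tau^3.$$

Then $\|H-H(\psi)S_\psi\|_\infty\le2\tau^{3/2}$. Since $S_\psi^2\preceq1$, inequality (6) gives $H^*H\preceq1-\tau+C\tau^{3/2}$.

(b) We have $|H'(\phi)v|^2\ge1-2\tau$, so $\|H'-S_\phi H'(\phi)vv^*\|_2^2\le2\tau$. Consequently, $\|H-S_\phi H(\phi)vv^*\|_\infty\le2\sqrt\tau$. The function $F=M_HS_\phi^2vv^*-H^*H$ thus satisfies $\|F\|_\infty\le C\sqrt\tau$ and, by (6), $F\succeq-C\sqrt\tau$.

Since $(\phi,v)$ is a maximizer, (8) holds for this single anchor, for which $W=I-S_\phi^2vv^*$. Lemma 3 gives $F\succeq-C\sqrt\tau\,W\succeq-W/2$. ∎

## IV. Convolutional layers with random kernels

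A Gaussian kernel has far too much energy for Lemma 5. We therefore apply the lemma in small frequency windows, combine the results, and remove the remaining error with Lemma 3.

**Theorem 1 (Exactness for large Gaussian kernels).** *There is an absolute constant $\alpha>0$ such that, for all $c_1,c_2$ and all $k\ge k_0(c_1,c_2)$, a $k\times k$ kernel with independent standard normal entries satisfies*

$$\mathbb P\big(\gamma(K)=\operatorname{Lip}(K)\big)\ge1-k^{-\alpha}.$$

*Proof.* Implied constants may depend on $c_1,c_2$, and $\tilde O$ also hides powers of $\log k$. Put $G=G_K/k$, $M=\|G\|_\infty^2$ and

$$\Lambda=2\log k,\qquad\beta=\tau^8/64,\qquad\delta=\beta/400,\qquad\mu=(1-\delta)\Lambda.$$

By Lemma 1, we have to show that $G^*G\preceq_kM$.

*Step 1: Local models.* Let $m=k-2\lfloor k^{1-\beta}\rfloor$. Let $G_0$ be the transfer function of the central $m\times m$ block of $K$, divided by $m$. Partition the torus into $N^2$ squares $B$ of side $w=2\pi/N$, where $N=\lfloor k^{1-2\beta}\rfloor$. Write $B^t$ for the set of points within distance $tw$ of $B$, and define

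$$H_B=\sum_{\nu\in B^4}G_0(\nu)S^m_\nu ,$$

where $\nu$ runs over the grid of spacing $2\pi/m$.

The entries of the $G_0(\nu)$ are uncorrelated and have variance one. Hence the entries of $H_B(\theta)$ have variance at most one. By (3), the entries of $G_0-H_B$ on $B^3$, and those of $H_B$ outside $B^5$, have variance $O(1/(mw))=O(k^{-2\beta})$. The entries of $G-G_0$ have variance $2-2m/k=O(k^{-\beta})$.

A Gaussian matrix $Z$ whose entries are independent, centered and of variance at most $\sigma^2$ satisfies

$$\mathbb P(\|Z\|_F^2>t\sigma^2)=O(e^{-t/4}).\tag{10}$$

We apply (10) on $k^{-2}$-nets and use (3) between net points. With probability $1-O(k^{-1})$, we obtain for all $B$

$$\begin{gathered}\|G\|_\infty,\ \|H_B\|_\infty=O(\sqrt\Lambda),\qquad\|G-G_0\|_\infty=\tilde O(k^{-\beta/2}),\\ \|G_0-H_B\|=\tilde O(k^{-\beta})\text{ on }B^3,\qquad\|H_B\|=\tilde O(k^{-\beta})\text{ outside }B^5.\end{gathered}\tag{11}$$

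*Step 2: All local models satisfy the assumptions of Lemma 5.* By (3), $\|H_B\|_\infty$ is at most twice the maximum over a grid of spacing about $1/(2k)$. Only $O(k^{4\beta})$ points of this grid lie in $B^5$. Thus (10) and (11) give

$$\mathbb P\big(\|H_B\|_\infty^2>\tau^8\Lambda\big)=O(k^{4\beta-\tau^8/8}+k^{-1})=O(k^{-4\beta}).\tag{12}$$

Only $O(1)$ squares have $B^4\cap(-B^4)\ne\emptyset$. For these we use (12) and take $H'=0$.

For every other square, the real and imaginary parts of the entries of $G_0(\nu)$, $\nu\in B^4$, are independent with variance $1/2$. Their Euclidean norm is $\|H_B\|_2$. By Gaussian isoperimetry [19], such a vector has distance more than $t$ from a set of probability at least $1/2$ with probability at most $e^{-t^2}$.

By (12), we may apply this to the set $\{\|H''\|_\infty^2\le\tau^8\Lambda\}$, and we take $t^2=\Lambda$. Since $N^2e^{-\Lambda}\le k^{-4\beta}$, all $H_B$ split as required with probability $1-O(k^{-4\beta})$.

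*Step 3: High peaks are few and separated.* On the grid of spacing $2\pi/k$, at least $k^2/3$ of the values $|G_{11}|^2$ are independent standard exponential variables. Therefore,

$$M\ge(1-\delta/2)\Lambda\tag{13}$$

with probability at least $1-e^{-k^\delta/3}$.

Let $\mathcal H=\{\theta:\|G(\theta)\|^2\ge(1-2\delta)\Lambda\}$. Take a grid of spacing about $1/(k\Lambda)$, and call a grid point *high* if $\|G\|_F^2\ge(1-3\delta)\Lambda$ there. By (3) and (11), the grid point nearest to any point of $\mathcal H$ is high. Each entry $g$ of $G$ satisfies

$$\mathbb E\,g(\theta)\overline{g(\theta')}=S^k_\theta(\theta'),\qquad\mathbb E\,g(\theta)g(\theta')=S^k_{-\theta}(\theta').$$

We make three observations.

1. The $\tilde O(1)$ grid points within distance $\Lambda/k$ of $\{0,\pi\}^2$ are each high with probability $O(k^{-1/3})$, by (10).
2. At any other grid point, the real and imaginary parts of $G$ have covariance at most $(\frac12+O(\Lambda^{-1}))I$. Such a point is high with probability $\tilde O(k^{-2+6\delta})$. So, with probability $1-\tilde O(k^{-\delta})$, at most $k^{7\delta}$ points are high, and none of them has a coordinate within $3k^{-1/2}$ of $\{0,\pi\}$.
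3. Consider two grid points outside these strips that are at least $\Lambda/k$ apart and differ by at most $2k^{-1/2}$ in one coordinate. Their joint covariance obeys the same bound, so both are high with probability $\tilde O(k^{-4+12\delta})$. There are $\tilde O(k^{7/2})$ such pairs.

Hence, with probability $1-\tilde O(k^{-\delta})$, any two points of $\mathcal H$ are either within $2\Lambda/k$ of each other or at least $k^{-1/2}$ apart in both coordinates. This divides $\mathcal H$ into at most $k^{7\delta}$ compact clusters.

In each cluster, choose $\theta^a$ and a unit vector $v_a$ that maximize $|G(\theta)v|^2$, and call the maximum $M_a$. Each $\theta^a$ is a local maximizer of $\|G\|$ on the torus. The pairs with $M_a>\mu$ form a set of anchors for size $k$, with $1\le n\le k^{7\delta}$. The rest of the proof is deterministic.

*Step 4: An approximate certificate.* Let $d=k-m+1$ and

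$$\omega_B(\theta)=\frac{d^2}{4\pi^2}\int_BS^d_\phi(\theta)^2\,\mathrm d\phi .$$

These functions sum to one, and $\omega_B=\sum_l|\chi_{B,l}|^2$ with $\chi_{B,l}\in\mathcal P_d$. Multiplication by $\omega_B$ therefore turns $\preceq_m$ into $\preceq_k$. By (3),

$$\sum_{B:\ \theta\notin B^1}\omega_B(\theta)=O(1/(dw))=O(k^{-\beta}).\tag{14}$$

We apply (6) first to $G$ and $G_0$, and then to the stacked polynomials $(\chi_{B,l}G_0)$ and $(\chi_{B,l}H_B)$. With (11) and (14), this gives

$$G^*G\preceq_k\sum_B\omega_BH_B^*H_B+\tilde O(k^{-\beta/2}).\tag{15}$$

Let $M_B=\|H_B\|_\infty^2$ be attained at $(\phi_B,v_B)$, and put $\Pi_B=(S^m_{\phi_B})^2v_Bv_B^*$. Since $\Pi_B\preceq_m1$ and $\delta\le\tau^3/4$, both cases of Lemma 5 imply

$$H_B^*H_B\preceq_m\mu+(M_B-\mu)_+\Pi_B.\tag{16}$$

It remains to treat the squares with $M_B>\mu$. First consider those with $\phi_B\notin B^2$. By (3) and (14), their terms $\omega_B(M_B-\mu)\Pi_B$ have a sum of supremum norm $\tilde O(k^{-\beta})$. By Lemma 2 without anchors, this sum is $\preceq_k\tilde O(k^{-\beta})$.

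Now let $\phi_B\in B^2$. By (11), $\phi_B$ belongs to a cluster of $\mathcal H$, whose maximizer $\theta^a$ then lies in $B^3$. Again by (11),

$$M_B\le M_a+\tilde O(k^{-\beta/2}),\qquad M_a\le|H_B(\theta^a)v_a|^2+\tilde O(k^{-\beta/2}).$$

Evaluating Lemma 5(b) at $\theta^a$ on $v_a$ yields

$$1-\big|\langle S^m_{\phi_B}v_B^*,\,S^m_{\theta^a}v_a^*\rangle\big|^2=\tilde O(k^{-\beta/2}).$$

Up to a phase, these two unit rows are thus within $\tilde O(k^{-\beta/4})$ of each other. By (6),

$$(M_B-\mu)\Pi_B\preceq_m(M_a-\mu)_+(S^m_{\theta^a})^2v_av_a^*+\tilde O(k^{-\beta/4}).$$

Every partial sum of the $\omega_B$ is $\preceq_d1$. Combining these bounds with (15) and (16), we arrive at

$$G^*G\preceq_k\mu+\sum_{a=1}^n(M_a-\mu)(S^m_{\theta^a})^2v_av_a^*+\tilde O(k^{-\beta/4}).\tag{17}$$

*Step 5: An exact certificate.* We form $W$ and $L_a$ for size $k$ and put

$$T_a=S^k_{\theta^a}-\sum_{b\ne a}S^k_{\theta^a}(\theta^b)L_b,\qquad\Xi_a=T_a^2\,v_av_a^*.$$

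Then $T_a(\theta^b)=\delta_{ab}$ and $\nabla T_a(\theta^a)=0$.

Separation gives $|S^k_{\theta^a}(\theta^b)|\le\pi^2/k$ for $b\neq a$, so $\|T_a-S^k_{\theta^a}\|_\infty=O(n/k)$. Comparing Fourier coefficients gives $\|S^k_{\theta^a}-S^m_{\theta^a}\|_\infty=O(k^{-\beta})$. By (6), inequality (17) therefore remains valid with $\Xi_a$ in place of $(S^m_{\theta^a})^2v_av_a^*$.

The Gram matrix of the rows $S^k_{\theta^a}v_a^*$ has norm $1+O(n/k)$. By the analogue of (4) for $\mathcal I^\perp$ and by (6), we obtain $W+\sum_a\Xi_a\preceq_k1+O(n^2/k)$. Hence

$$\begin{aligned}F&:=M-G^*G-\sum_a(M-M_a)\Xi_a-(M-\mu)W\\&=\Big[\mu+\sum_a(M_a-\mu)\Xi_a-G^*G\Big]+(M-\mu)\Big[I-W-\sum_a\Xi_a\Big]\end{aligned}$$

satisfies $F+\varepsilon\succeq_k0$ with $\varepsilon=\tilde O(k^{-\beta/4})$. The first line shows that $\|F+\varepsilon\|_\infty\le M+\varepsilon$. It also shows (8), because each $(\theta^a,v_a)$ is a local maximizer of $|Gv|^2$.

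Lemma 3 gives $F\succeq_k-\tilde O(k^{35\delta-\beta/8})\,W$, and the coefficient tends to zero. On the other hand, $M-\mu\ge\delta\Lambda/2$ by (13). For large $k$, we conclude that

$$M-G^*G\succeq_kF+(M-\mu)W\succeq_k0.$$

The events excluded above have total probability $\tilde O(k^{-\delta})$, so we can take $\alpha=\delta/2$. ∎

## V. Examples of inexact Lipschitz constant estimates

We now show that the exceptional kernels in Theorem 1 exist and are not exponentially rare. The first example has the size and the numbers of channels used in the experiment of [1].

**Theorem 2 (An inexact $3\times3$ kernel).** *The single-channel kernel*

$$K_*=\begin{pmatrix}1&22&13\\22&-20&-2\\13&-2&25\end{pmatrix}$$

*satisfies $\operatorname{Lip}(K_*)=72<\gamma(K_*)$. The inequality $\operatorname{Lip}(K)<\gamma(K)$ persists in a neighborhood of $K_*$.*

*Proof.* Put $\xi=\tan(\theta_1/2)$, $\zeta=\tan(\theta_2/2)$, $t=\xi\zeta$, $s=\xi^2+\zeta^2$ and $h=1+s+t^2$. Substitution gives

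$$hG_{K_*}=72(1-s)-8t^2+96\,\mathrm i\,t(\xi+\zeta).$$

Therefore, $h^2(72^2-|G_{K_*}|^2)=256\,f$, where

$$f=(9s+5t^2)(9+4t^2)-36t^2(s+2t)=81(\xi^2+\zeta^2)+45t^2-72t^3+20t^4 .$$

For $t\le0$, every term is nonnegative. For $t>0$, we have $f\ge t(162+20t^3-72t^2)$. This is nonnegative by the inequality of arithmetic and geometric means, since

$$162+10t^3+10t^3\ge3\cdot16200^{1/3}\,t^2\ge72t^2.$$

As $f(0,0)=0$, we obtain $\operatorname{Lip}(K_*)=72$.

Suppose that $|G_{K_*}|^2\preceq_372^2$. Taking real and imaginary parts and multiplying by $h^2$, we write $f$ as a sum of squares of real polynomials in $\xi,\zeta$. Their exponents lie in half the Newton polygon of $f$ [18], which is the triangle with vertices $(1,0),(0,1),(2,2)$. Its only other lattice point is $(1,1)$. Hence

$$f=\sum_l(a_l\xi+b_l\zeta+p_lt+q_lt^2)^2 .$$

Comparing coefficients gives $\sum p_l^2=45$, $\sum p_lq_l=-36$ and $\sum q_l^2=20$. This contradicts the Cauchy–Schwarz inequality, because $36^2>45\cdot20$.

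The cone $\{F\succeq_30\}$ is closed, and $\operatorname{Lip}(K)^2-|G_K|^2$ is continuous in $K$. Both claims thus follow from Lemma 1. ∎

This answers Problem 1. In particular, a Gaussian $3\times3$ kernel gives an inexact bound with positive probability. No smaller square single-channel example exists, since nonnegative biquadratic forms in two pairs of variables are sums of squares [20].

To complete the answer to Problem 2, we stretch $K_*$ into a large kernel of small energy and hide it in the noise.

**Theorem 3 (Lower bound on the probability of failure).** *There are absolute constants $A,\eta>0$ such that, for all $c_1,c_2$ and all $k\ge k_1(c_1,c_2)$, a $k\times k$ kernel with independent standard normal entries satisfies*

$$\mathbb P\big(\gamma(K)\ge(1+\eta)\operatorname{Lip}(K)\big)\ge k^{-A}.$$

*Proof.* Let $G_*=G_{K_*}/72$. By Theorem 2 and separation, there is a linear functional $\mathcal L$ on scalar trigonometric polynomials of degree at most 2 in each variable with

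$$\mathcal L(|q|^2)\ge0\quad(q\in\mathcal P_3),\qquad\mathcal L(1)=1,\qquad\mathcal L(|G_*|^2)=1+2\kappa>1.$$

The normalization is possible because $|q|^2\preceq_3\|q\|_2^2$.

Let $\ell=\lfloor2k/5\rfloor$ and $p=\lfloor k/6\rfloor$. For $f$ of degree less than $3\ell$ in each variable, define

$$\mathcal L_\ell(f)=\mathcal L\Big(\sum_j\hat f(\ell j)e^{\mathrm ij\cdot\theta}\Big).$$

Up to a unimodular factor, every scalar $q$ of size at most $3\ell$ equals $\sum_{s\in\{0,\dots,\ell-1\}^2}e^{\mathrm is\cdot\theta}q_s(\ell\theta)$ with $q_s\in\mathcal P_3$. Then $\mathcal L_\ell(|q|^2)=\sum_s\mathcal L(|q_s|^2)\ge0$.

Let $\omega=p^2(S_0^p)^2$ be the Fejér kernel, and put $\mathcal L'(f)=\mathcal L_\ell(\omega f)$. For large $k$, we have $k+p-1\le3\ell$. Thus $\mathcal L'$ is nonnegative on $\{f\succeq_k0\}$, and $\mathcal L'(1)=1$.

Let $d=\lfloor\epsilon k\rfloor$ with a small absolute constant $\epsilon<1/10$. Define a $k\times k$ kernel $K_0$ that equals $K_*(j)/(72d^2)$ on the block $\ell j+\{0,\dots,d-1\}^2$ and vanishes outside these nine blocks. Then

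$$|G_{K_0}(\theta)|=|G_*(\ell\theta)S_0^d(\theta)|\le1,\qquad\|K_0\|_F=O(1/k).$$

The polynomial $\omega(S_0^d)^2$ has degree less than $\ell$. The Fourier coefficients of $(S_0^d)^2$ are nonnegative and sum to one. On their support, the coefficients of $\omega$ are at least $(1-d/p)^2$. For small $\epsilon$, it follows that

$$\mathcal L'(|G_{K_0}|^2)=(1+2\kappa)\operatorname{mean}\big(\omega(S_0^d)^2\big)\ge(1+2\kappa)(1-d/p)^2\ge1+\kappa.\tag{18}$$

We place $K_0$ in the first input and output channel. By (10) and a net argument, the symmetric set

$$\mathcal K=\{K:\operatorname{Lip}(K)\le C_0k\sqrt{\log k}\}$$

has probability at least $1/2$ for an absolute constant $C_0$ and large $k$. Let $\lambda=Rk\sqrt{\log k}$ with a constant $R\ge C_0$. Shifting the Gaussian density and using symmetry gives

$$\mathbb P(K\in\lambda K_0+\mathcal K)=e^{-\lambda^2\|K_0\|_F^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal K}(K)\cosh(\lambda\langle K,K_0\rangle)\big]\ge k^{-A},$$

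where $A$ depends only on $R$ and $\epsilon$.

On this event, $\operatorname{Lip}(K)\le\lambda(1+C_0/R)$. Moreover, (6) and Lemma 1 give

$$\lambda^2G_{K_0}^*G_{K_0}\preceq_k\gamma(K)^2+C\lambda^2C_0/R.$$

We apply $\mathcal L'$ to the upper left entry. With (18), this yields $\gamma(K)^2\ge\lambda^2(1+\kappa-CC_0/R)$. A sufficiently large absolute constant $R$ proves the claim. ∎

## VI. Conclusion

The exactness observed in [1] cannot be turned into a theorem for all kernels, even for one channel and size $3\times3$. For Gaussian kernels with fixed numbers of channels and large size $k$, we have shown that

$$k^{-A}\le\mathbb P\big(\gamma(K)>\operatorname{Lip}(K)\big)\le k^{-\alpha}.$$

For most such layers, no other realization or storage function can thus improve on the redundant LMI.

Our exponents do not match, and Theorem 1 gives no numerical estimate for small kernels. The sharp exponent, layers whose numbers of channels grow with $k$, and networks with several layers remain open.
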